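# Baton: Constant-Factor Capacity with Two Places per Segment on AGV Floors of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two places per segment suffice to keep automated guided vehicles (AGVs) on one-way lanes free of deadlock. How much traffic such a floor can carry has remained open: the known throughput guarantee tends to zero as the floor grows. We show that deadlock freedom costs only a constant factor on floors of bounded dimension, meaning bounded degree and polynomially growing balls, as in every grid. Routes may form any cycles and be of any length, provided each is fixed on arrival and visits no crossing twice. Our online rule, Baton, never stores more than two AGVs on an internal segment and never lets one overtake another. Under arbitrary finite stops, every AGV exits. Under Poisson arrivals and independent move durations with an exponential moment, it carries every demand that stays below a fixed fraction of the capacity of each crossing, with bounded expected entry queues. The fraction depends on the dimension and on the time a move takes, but not on the floor size or the routes. It is very small, and we do not determine its best value.

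## I. Introduction

Fleets of automated guided vehicles share narrow aisles with little room to wait. Lin, Nguyen, Zhang and Kawahara [1] showed that this room is enough for safety. If each first-in first-out (FIFO) segment stores $B\ge2$ AGVs, their guard, OpenRing, prevents every ring of full segments under any planner.

They also asked what the guarantee costs. From above, a crossing serves one AGV per passage time $\Delta$, and a segment with traversal time $T_s$ carries at most $B/T_s$ [1, Thm. 5]. From below, they guarantee a throughput for the whole floor that is inversely proportional to the longest route [1, Thm. 4]. On an $m\times m$ grid with evenly spread demand, the upper bound is of order $m$ and the lower bound is at most of order $1/m$. They leave the capacity of a network open.

Packet routing suggests that the upper bound has the right order, since constant buffers lose only a constant factor there [5]–[8]. But those schedules reorder the packets in a buffer. AGVs that join one aisle keep their order until they part, however far away that is. A large floor also contains, at almost all times, some place where too many routes meet at once, and the resulting queue blocks other routes. It is therefore conceivable that two FIFO places support only a vanishing load on large floors. We ask three questions.

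- **(Q1)** Can crossing orders be generated online so that two places always suffice?
- **(Q2)** Can those orders be executed at a speed independent of the size of the floor?
- **(Q3)** What, then, is the capacity of a floor under a guarantee?

Baton answers them by running a virtual fleet in which no AGV is ever refused: an AGV that arrives at an occupied crossing pushes the occupant onward or passes it. The real fleet follows the resulting crossing orders at its own pace. The contributions are as follows.

- **Orders that cannot deadlock (Q1).** The orders can be executed with two places per segment on every floor (Theorem 1). Under Poisson arrivals the virtual fleet has a product-form stationary law (Proposition 1).
- **Short chains of waiting (Q2).** In bounded dimension and at small constant load, chains of dependent moves grow only linearly in time, at a rate independent of the floor and the routes (Theorem 2). This is the main technical result.
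- **Capacity up to a constant (Q3).** In bounded dimension, under the arrival and timing assumptions of Section III, a constant fraction of the crossing bound is attained with bounded expected entry queues (Theorem 3 and Corollary 1).

Section II reviews related work and Section III the model. Sections IV and V describe the rule and its execution, and Section VI bounds its price. Proofs are in the Appendix.

## II. Related Work

*Deadlock avoidance and plan execution.* One-step look-ahead avoids deadlock when every resource holds two units [2], and [1] extends this to FIFO segments and arbitrary planners. These results give no throughput that scales with the floor. We execute crossing orders as in action dependency graphs [3]. Pushing a chain of AGVs resembles priority inheritance [4], whose guarantee concerns the progress of the agent with the highest priority.

*Packet routing.* Leighton, Maggs and Rao [5] schedule packets on fixed paths in time linear in congestion plus dilation, with constant buffers. Buffers of size two suffice [6]; see also [7], and [8] for continuing arrivals. These schedules may reorder waiting packets. Routing by fixed random ranks preserves order with constant queues, but its analysis needs a leveled, hence acyclic, network [9]. We know of no earlier constant-factor bound that combines constant storage, no overtaking and arbitrary routes with cycles, even on the square grid.

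*Queueing networks.* Product form for fixed routes is due to Kelly [10]. It survives finite storage if customers jump over full stations [11], which is overtaking. Instantaneous movements [12], pass-and-swap queues [13] and pushing particles [14] are close relatives of our virtual process, and our proof of product form is the usual balance argument. Throughput independent of size is known for tandem and fork-join networks with blocking [15], [16], whose precedence structure is given in advance. It has also been studied for wireless networks whose routes the designer chooses [17].

*Tools.* We bound rare events by a Dirichlet form, as in the theory of hydrodynamic limits [18]. We compare states whose futures or pasts merge, in the spirit of Hopf's argument [19], and use an approximate form of the insertion identity for Gibbs processes [20]. All the estimates that we need are proved below.

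## III. Problem Formulation

### A. Floor and vehicles

As in [1], the floor is a finite directed graph of crossings and one-way segments. An internal segment joins two different crossings, is FIFO, and stores $B\ge2$ AGVs. Entry segments are unbounded FIFO queues, and exit segments are never full. Distances ignore direction, and $\mathbb B(z,\rho)$ is the set of crossings within distance $\rho$ of $z$.

**Definition 1 (Dimension).** A floor has *dimension* $d$ if every crossing meets at most $2^d$ segments and $|\mathbb B(z,\rho)|\le(2\rho)^d$ for all $z$ and all $\rho\ge1$.

Square grids satisfy this with $d=3$. Any floor laid out in the plane or in space satisfies it with a $d$ that depends only on its largest degree and on the ratio of its longest segment to the least distance between crossings.

A *move* takes the head of a segment through a crossing. A rule releases moves and orders them at each crossing. A move of an AGV into a segment $s$ has up to three *predecessors*:

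1. the preceding move at the same crossing;
2. the preceding move of the same AGV;
3. if $s$ is internal, the move out of $s$ of the AGV that enters $s$ two places earlier.

A move starts once it is released and its predecessors are complete. Its target then has room, so no AGV is stored in a crossing.

### B. Demand and disturbances

A *route* leads from an entry to an exit and visits no crossing twice. It is fixed when the AGV arrives. AGVs of route $r$ arrive as a Poisson stream of rate $\lambda_r$, independently for different routes. The flow through a crossing $c$ is
$$\Lambda_c=\sum_{r\ni c}\lambda_r .$$

The *duration* of a move includes the drive to the stop line, the passage and any stop. For safety, durations are arbitrary finite numbers. For throughput, they are bounded by i.i.d. variables $T$, independent of the arrivals and of the rule's random choices, with
$$\mathbb E\,e^{T/t_0}\le e. \tag{1}$$
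This includes the undisturbed case, in which each move takes at most $t_0$.

### C. Problem statement

A passage blocks its crossing for a time $\Delta$, so every rule needs $\Lambda_c\le1/\Delta$. We seek a rule that never deadlocks and that carries every demand with $\Lambda_c\le\kappa/t_0$ for all $c$, where $\kappa>0$ depends only on $d$.

## IV. Baton

Baton simulates a *virtual process*, which starts empty and has one parameter, a time unit $\tau$. Each crossing holds at most one *resident*. A resident is on one of two *sides*: *before* the crossing, on its incoming segment, or *after* it, on its outgoing segment. A *configuration* lists the residents' routes and sides.

Each crossing has an independent Poisson clock of rate $1/\tau$. An *event* is a clock ring or an arrival, and it is processed instantaneously.

- At a ring, a resident that is before crosses and is then after. A resident that is after *leaves*. At an empty crossing nothing happens.
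- An AGV that leaves a crossing becomes the *visitor* of its next crossing, or exits if there is none. An arriving AGV becomes the visitor of its first crossing.
- A visitor at an empty crossing becomes its resident, on the side before, and the event ends.

A visitor at an occupied crossing draws one of three options with equal probability.

1. *Exchange.* The resident crosses, if it has not yet done so, and leaves. The visitor becomes the resident on the same side, crossing next if that side is after.
2. Exchange, but the new resident takes the opposite side.
3. If the visitor's route does not use the segment on which the resident stands, the visitor *passes*: it crosses and leaves, and the resident stays. Otherwise, proceed as in option 1.

The role of visitor is thus handed along like a baton. We call its journey a *flight*. A flight is finite because every step advances some AGV. The rule reads only the segments at the current crossing, and it uses neither the rates nor the size of the floor.

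**Proposition 1 (Product form).** The virtual process has the stationary law
$$\pi(\xi)\ \propto\prod_{\text{residents of }\xi}\tau\lambda_r, \tag{2}$$
where $r$ is the resident's route. In particular, the crossings are independent, and $c$ is empty with probability $1/(1+2\tau\Lambda_c)$.

## V. Execution

Whenever an AGV crosses in the virtual process, Baton releases the corresponding move. Each real crossing serves its moves in their virtual order. The virtual process never waits for the real one.

**Lemma 1 (Executable orders).** The virtual orders respect FIFO on every segment. The moves can be listed, event by event, so that each comes after its predecessors.

**Theorem 1 (Safety and clearing).** Let $B\ge2$. On every floor, for any arrivals that are finite in bounded time and any finite durations, Baton keeps at most two AGVs on each internal segment and never forms a deadlock. Every AGV exits with probability one.

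The orders are binding, but they never close a ring of waiting AGVs. The guard of [1] therefore never has to veto a move.

## VI. The Price of a Guarantee

The real fleet falls behind only along sequences of moves that wait for each other. A *chain* is a sequence of distinct moves with nondecreasing release times in which consecutive moves occur at equal or adjacent crossings.

**Theorem 2 (Short chains).** For every $d$ there are $\theta>0$ and an integer $M$ with the following property. Let the floor have dimension $d$, let $\tau\Lambda_c\le\theta$ for all $c$, and let the virtual process be stationary. Fix a crossing $v$, an integer $x\ge1$ and a time interval of length $x\tau$. With probability at least $1-x^{-3}$, every chain that is released in this interval and ends at $v$ has fewer than $Mx$ moves.

Product form does not imply this. It makes a dense group of AGVs rare at each instant, but such a group might persist and carry a fast chain with it. To exclude this we must show that dense groups disperse, which would be easy if AGVs could overtake.

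The key step is that overtaking can be granted in the analysis at a polynomial cost. Two AGVs can trade places at the crossing where their routes merge or part. If overtaking is available within $a$ segments of a merge and $b$ segments of a parting, then running the process forward extends $b$ to $a+b$ (Lemma 3). Running it backward extends $a$ in the same way. Logarithmically many rounds reach any desired range.

The *lag* of a crossing at time $t$ is the additional time it needs to complete the moves released there by $t$.

**Theorem 3 (Capacity).** For every $d$ there are $\kappa_d>0$ and $C_d$ with the following property. Let the floor have dimension $d$ and $B\ge2$, let the demand be as in Section III-B, and let the durations satisfy (1). If
$$\Lambda_c\le\kappa_d/t_0\quad\text{for every crossing }c,$$
then Baton with $\tau=6Mt_0$ satisfies, at every entry and every crossing,
$$\limsup_{t\to\infty}\mathbb E[\text{entry queue at }t]\le C_d,\qquad \limsup_{t\to\infty}\mathbb E[\text{lag at }t]\le C_d\,t_0 .$$
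In particular, it carries the whole demand.

**Corollary 1 (Constant price).** Under the assumptions of Theorem 3 on the floor and the durations, suppose that some rule carries given flows between entries and exits. That rule may use unlimited storage, overtaking and rerouting. Then, for suitable fixed routes, Baton carries $\kappa_d\Delta/t_0$ times those flows. If the given flows are already assigned to routes as in Section III-B, the routes can be kept.

For fixed vehicles and bounded segment lengths, the capacity under a guarantee is thus within a constant factor of the upper bound of [1]. On an $m\times m$ grid with evenly spread demand it is of order $m$.

## VII. Discussion

*The constant.* The proof gives an extremely small $\kappa_d$. The result settles how capacity scales, and it does not predict throughput on a particular floor. We report no experiments.

*Where the guarantees stop.* A planner may choose the routes, but it may not change them after arrival, and Baton sets the crossing orders. The virtual process runs on one coordinator. Polynomial growth is used throughout the proof of Theorem 2, so expanders are not covered. Neither is storage $B=1$.

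## VIII. Conclusion

On floors of bounded dimension, with fixed routes, Poisson arrivals and independent light-tailed stops, two FIFO places per segment give a constant fraction of the throughput of unlimited storage. Deadlock freedom and the ban on overtaking together cost only this constant. Its best value, and its existence for all floors of bounded degree, remain open.

## Appendix: Proofs

### A. Execution

*Proof of Lemma 1.* At every step, a segment from $u$ to $v$ holds at most the following, from front to back: the resident of $v$ if it is before, the visitor of $v$, and the resident of $u$ if it is after. Each step preserves this description, and each move takes the front AGV of its segment. For an exchange this holds because the resident crosses first. For a pass it holds because the visitor does not use the resident's segment. Hence the virtual list of moves respects FIFO.

A segment $s$ from $u$ to $v$ receives a third AGV in only one situation. In an exchange at $u$, the new resident $y$ crosses into $s$ behind the new visitor and behind the resident $z$ of $v$. The visitor cannot pass $z$, so the next move in the list is that of $z$.

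Interchange these two moves, which belong to different AGVs and different crossings. Now $z$ enters a segment that holds at most one AGV, namely the resident of the crossing at its end, which may be $y$. The moves of $y$ and $z$ are made by a new and an old resident respectively, so different interchanged pairs are disjoint. In the new list no internal segment ever holds three AGVs. Every move therefore follows its predecessors. ∎

*Proof of Theorem 1.* The third predecessor limits each internal segment to two AGVs. By Lemma 1, each released move depends on finitely many moves, without cycles, so it is completed in finite time. A resident leaves after at most two rings of its clock, so all moves of every AGV are eventually released. Every AGV therefore exits, which excludes a deadlock. ∎

### B. The virtual process as a flow

Until Appendix D's last two proofs, we take $\tau=1$ and discard routes of rate zero. The letter $C$ denotes constants that depend only on $d$. Norms and inner products are those of $L^2(\pi)$ on configurations, with $\pi$ given by (2).

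*States.* A *state* is a configuration or a *flight state*. A flight state is a configuration $\eta$ together with one more AGV, of some route $r$, that is a visitor or is about to exit. Give a configuration $\xi$ the weight $m=\pi(\xi)$ and a flight state the weight $m=\pi(\eta)\lambda_r$. Each elementary step of Section IV is an edge between states. Its *flux* is the weight of its origin times its rate or probability.

*Free pairs.* Consider two routes at a common crossing. Let $o^-$ and $o^+$ be the numbers of consecutive segments that they share just before and just after it. The value is $\infty$ if they agree all the way to the entry or the exit, respectively.

Let $\mathfrak F$ be a set of unordered pairs of distinct routes, each at a specified common crossing, that contains every pair with $o^-=0$ or $o^+=0$. Its members are called *free*. In the *$\mathfrak F$-process*, option 3 is also a pass when the pair is free and $o^-,o^+\ge1$. The smallest $\mathfrak F$ gives the virtual process. Larger sets allow overtaking and are used only in the analysis.

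*Proof of Proposition 1, for every $\mathfrak F$.* Fix a crossing, a pair of routes there, and the configuration elsewhere. An *input* specifies which of the two AGVs is the resident, and on which side; the other is the visitor. An *output* specifies the same, but the other AGV has just left. All these states have equal weight, and each of the three options is a bijection from inputs to outputs.

Any flight state that is not an output is entered by exactly one edge, an arrival or the departure of a resident, whose flux equals its weight. So every flight state has influx and outflux $m$. A configuration $\xi$ has influx and outflux $\pi(\xi)(\#\text{residents}+\sum_r\lambda_r)$. The flow is balanced and flights end, so $\pi$ is stationary. ∎

Every configuration can reach the empty one, so the process is irreducible. Reversing all edges gives the $\mathfrak F$-process of the reversed floor, with before and after interchanged, and likewise $o^-$ and $o^+$. This *mirror process* is the adjoint in $L^2(\pi)$.

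*Energy.* For a function $G$ on states, put
$$\mathcal E(G)=\sum_{s\to s'}\mathrm{flux}\cdot\bigl(G(s')-G(s)\bigr)^2 .$$
Because the flow is balanced,
$$2\sum_{s\to s'}\mathrm{flux}\cdot G(s)\bigl(G(s')-G(s)\bigr)=-\mathcal E(G). \tag{3}$$

The four inputs and four outputs of a free pair form a *block*. Options 1 and 2 and a pass connect all eight states by edges of flux at least $m/3$. Writing $\operatorname{osc}$ for the maximum minus the minimum over a block, we obtain
$$\sum_{\text{blocks}}m\,(\operatorname{osc}G)^2\le C\,\mathcal E(G). \tag{4}$$

### C. Defects do not persist

Put $\theta=e^{-16(d+1)}/16$ and assume $\Lambda_c\le\theta$ for all $c$. For each *level* $j\ge j_0$, where $j_0$ is large in terms of $d$, put
$$n=2^j,\qquad \ell=n^{d+5},\qquad U=n^{d+7},\qquad R=e^{\sqrt n},\qquad \theta_j=\theta(1+1/j).$$
We add the subscript $j$ when needed and write $\ell'=\ell_{j+1}$.

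*Loads.* For a route $r$ through $c$, let $c_r(k)$ be its crossing $k$ steps before $c$, which may not exist. The *depth* of $(r,k)$ in a configuration is the least $i\ge0$ such that $c_r(k+i)$ is empty or does not exist. Let $N_{c,k,i}$ be the sum of two terms:

- half the number of residents whose route $r$ contains $c$, which stand at $c_r(k+i)$, and for which $c_r(k),\dots,c_r(k+i-1)$ are all occupied;
- the total rate of the routes $r\ni c$ for which $(r,k)$ has depth $i$ and $c_r(k+i)$ does not exist.

The *load* of $c$ is
$$N_c^j=\sum_{k<\ell}\ \sum_{i\le n}N_{c,k,i}.$$
It estimates $\ell$ times the flow heading for $c$. Removing one resident lowers it by at most $n^{d+2}$. Indeed, only residents and entries within distance $n+1$ are affected, each in at most $n+1$ terms.

*Defects.* A *level-$j$ defect* in a ball is either a connected set of $n$ occupied crossings that meets the ball, or a crossing $c$ of the ball with $N_c^j\ge\theta_j\ell$.

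Fix a center $z$. Let $A$ be the set of configurations with a level-$j$ defect in $\mathbb B(z,R)$. Let $A'$ be the set of those with a level-$(j+1)$ defect in $\mathbb B(z,4R)$. A state is *crowded* if a connected set of $2n$ occupied crossings meets $\mathbb B(z,4R)$. Crowded configurations belong to $A'$.

A flight does not change which crossings are occupied until it ends. The occupied crossings that it visits are connected, and an AGV visits each crossing at most once. Hence:

**(V)** While the state is not crowded, a flight that visits a given crossing of $\mathbb B(z,3R)$ starts within distance $2n+1$ of it and visits it at most $2n$ times. The crossing is thus visited at rate at most $n^C$. The same holds in the mirror process.

*Solutions.* Let $P_t$ be the semigroup of the $\mathfrak F$-process killed at crowded configurations. An *$\mathfrak F$-solution* on $[t_1,t_2]$ is a family $F_t=P_{t-t_1}F_{t_1}$ that vanishes on crowded configurations. We extend $F_t$ to flight states by its expected value at the end of the flight. It then vanishes on all crowded states.

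In (3), flight states and crowded states contribute nothing to the left side. So the *loss* of the solution is
$$\delta(F):=\|F_{t_1}\|^2-\|F_{t_2}\|^2=\int_{t_1}^{t_2}\mathcal E(F_t)\,dt .$$
A *backward solution* is a solution of the mirror process that runs from $t_2$ down to $t_1$.

**Lemma 2 (Reversal).** For every solution $F$ there is a backward solution $G$ on the same interval with $\delta(G)\le\delta(F)$ and $\|G_t-F_t\|^2\le\delta(F)$ for all $t$.

*Proof.* Put $G_t=P_{t_2-t}^*F_{t_2}=Q_tF_t$, where $Q_t=P^*_{t_2-t}P_{t_2-t}$ satisfies $0\le Q_t\le1$. Then
$$\|F_t-G_t\|^2\le\langle F_t,(1-Q_t)F_t\rangle\le\delta(F).$$
Also $\delta(G)=\langle F_{t_1},(Q_{t_1}-Q_{t_1}^2)F_{t_1}\rangle\le\langle F_{t_1},(1-Q_{t_1})F_{t_1}\rangle=\delta(F)$. ∎

We say that $\mathfrak F$ has *range* $(a,b,\rho)$ if it contains every pair at a crossing of $\mathbb B(z,\rho)$ that has $o^-<a$ or $o^+<b$.

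**Lemma 3 (Widening).** Let $\mathfrak F$ have range $(a,b,\rho)$, with $1\le a,b\le8\ell'$ and $a\le\rho\le3R$. Let $\mathfrak F'$ add all pairs in $\mathbb B(z,\rho-a)$ with $o^+<a+b$, and put $U_0=n^{d+6}$. For every $\mathfrak F$-solution $F$ on $[t_1,t_2]$ with $\|F_{t_1}\|\le1$, the $\mathfrak F'$-solution $F'$ that starts from $F_{t_1+U_0}$ on $[t_1+U_0,t_2]$ satisfies
$$\delta(F')+\sup_t\|F'_t-F_t\|^2\le n^C\bigl(\delta(F)+e^{-n}\bigr).$$

*Proof.* **Step 1: a marked process.** Take a pair of $\mathfrak F'\setminus\mathfrak F$ at a crossing $v_0$, and put $k=o^+-b+1$, so that $1\le k\le a$. Let $v_1,\dots,v_k$ be the next crossings of both routes. At $v_k$ the pair has $o^+=b-1$, so it belongs to $\mathfrak F$.

Mark two AGVs as *front* and *rear*. In a *start state* $\chi_0$, the rear is the resident of $v_0$, the front has just left $v_0$, and the rest is arbitrary. A marked state $\chi$ gives two ordinary states $\chi^+$ and $\chi^-$, of equal weight $m(\chi)$, by assigning the two routes to the marks in the two possible ways. Put
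$$D_t(\chi)=F_t(\chi^+)-F_t(\chi^-).$$

From $\chi_0$, run the $\mathfrak F$-process with two changes.

- Whenever a mark meets another AGV, option 3 is replaced by option 1.
- Once the front is the resident of $v_k$, it is *frozen*. Its clock is ignored, and every unmarked visitor of $v_k$ passes it. This takes precedence over the first change.

Stop when the rear is the visitor of $v_k$, or when the state is crowded. This process does not depend on the assignment of routes.

Under either assignment, it departs from the $\mathfrak F$-process only at the clock of $v_k$ and at inputs of blocks of $\mathfrak F$. This is clear for the first change, which only suppresses passes.

For the second change, consider an unmarked AGV whose route contains the $k$ shared segments from $v_0$ to $v_k$. It starts ahead of both marks or behind both. It stays so, because the marks neither pass nor are passed before the front is frozen, and the rear never does either. It therefore cannot visit $v_k$ between the front and the rear. So every unmarked visitor of the frozen front has $o^-<k\le a$ with it, and this pair is free.

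The rear needs at most $2k$ rings to reach $v_k$. The run thus has expected length at most $2a$, and it lasts longer than $U_0$ with probability at most $2^{2a}e^{-U_0/2}\le e^{-U_0/4}$. By (V), the expected number of visits to $v_0,\dots,v_k$ is at most $n^C$.

**Step 2: occupation.** Start the marked process from the measure $m$ on all uncrowded start states for this pair. Let $O(\chi)$ be the expected time spent in $\chi$ if it is a configuration, and the expected number of visits if it is a flight state. We claim that
$$O(\chi)\le n^C\,m(\chi). \tag{5}$$

Split the marked states into two phases, before and after the front is frozen. As in Proposition 1, the flux that enters a state from its own phase is at most its outflux. Each phase therefore has a time reversal with respect to $m$, killed with the missing probability. Suppose that mass $h(\chi)m(\chi)$ enters a phase at each state $\chi$. Then $O(\chi)/m(\chi)$ is the expected total of $h$ along the reversed run from $\chi$, integrated over time at configurations and summed at flight states.

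In the first phase, $h$ is the indicator of the start states. These have no predecessor in the phase, so $O\le m$.

It follows that $h\le1$ in the second phase. There $h$ is supported on configurations and on flight states that have just left $v_k$. The reversed run ends at the latest when the rear leaves $v_0$ backward, which takes expected time at most $2a$. By (V), it meets $v_k$ at most $n^C$ times in expectation. This proves (5).

**Step 3: the new edges.** Let $t\ge t_1+U_0$. Follow $F_{t-u}(\chi_u^\pm)$ along the marked run, where $u$ is the elapsed time, until the run stops or $u=t-t_1$. For each sign this is a martingale, except at the departures described in Step 1.

A departure in a block shifts the expectation by at most $\operatorname{osc}F_{t-u}$ over that block. The ignored clock contributes a drift, bounded by the difference of $F_{t-u}$ along its edge. At a crowded stop $D=0$. At the final visit to $v_k$, both $\chi^+$ and $\chi^-$ lie in one block, so $|D|$ is at most its oscillation.

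Let $\Sigma_t$ be the sum of the squares of all these oscillations, plus the time integral of the squared clock differences, for both signs. By Cauchy–Schwarz and the last paragraph of Step 1,
$$D_t(\chi_0)^2\le n^C\,\mathbb E\,\Sigma_t+Ce^{-U_0/4}\,\mathbb E\bigl[D_{t_1}(\chi_{t-t_1})^2;\ \text{not yet stopped}\bigr].$$

Multiply by $m(\chi_0)$, sum over start states, pairs and crossings $v_0$, integrate over $t$, and apply (5). A given block or clock edge is charged by at most $n^C$ marked states, because $v_0$ and both marks lie within distance $2a$ of it. In the last term, a given configuration is charged at most $n^CR^d$ times. With (4) this gives
$$\int_{t_1+U_0}^{t_2}\sum_{\chi_0}m(\chi_0)D_t(\chi_0)^2\,dt\le n^C\bigl(\delta(F)+e^{-n}\bigr).$$

Let $\mathcal E'$ be the energy for $\mathfrak F'$. Each new pass edge leads from an input to some $\chi_0^\pm$, and option 1 leads from the same input to $\chi_0^\mp$. The old edges gain no flux. Hence
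$$\int_{t_1+U_0}^{t_2}\mathcal E'(F_t)\,dt\le n^C\bigl(\delta(F)+e^{-n}\bigr). \tag{6}$$

**Step 4: comparison.** Put $H_t=F'_t-F_t$, where each function is extended to flight states by its own process. For a flight state $s$, let $g(s)$ be the expected value of $F_t$ after one step of the $\mathfrak F'$-process, minus $F_t(s)$.

The function $g$ is supported on the inputs of the new blocks. On each such block it is bounded by $\operatorname{osc}F_t$, and it sums to zero because both processes mix bijections. By (3) and (4) for $\mathfrak F'$,
$$\frac{d}{dt}\|H_t\|^2=-\mathcal E'(H_t)+2\sum_sm(s)H_t(s)g(s)\le-\mathcal E'(H_t)+C\sqrt{\mathcal E'(H_t)\,\mathcal E'(F_t)} .$$
The right side is at most $-\frac12\mathcal E'(H_t)+C\mathcal E'(F_t)$. Integrate from $H_{t_1+U_0}=0$, and use (6) together with $\mathcal E'(F'_t)\le2\mathcal E'(H_t)+2\mathcal E'(F_t)$. ∎

**Lemma 4 (Dispersal).** Let $\mathfrak F$ have range $(a,b,2R)$ with $a,b>2\ell'$. Every function $G$ on states that vanishes on crowded states satisfies
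$$\|1_AG\|^2\le n^C\bigl(\mathcal E(G)+\|1_{A'}G\|^2\bigr)+e^{-n}\|G\|^2 .$$

*Proof.* **Step 1: weights.** Both kinds of defect have the form $S_x\ge S^*$ for some $x$ in an index set $X$, where
$$S_x=\sum_{(c,k)\in\Gamma_x}\ \sum_{i\le h}N_{c,k,i}$$
and all the sets $\Gamma_x$ have a common size $p$.

| Kind | $X$ | $\Gamma_x$ | $p$ | $h$ | $S^*$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|---|---|---|
| load | $\mathbb B(z,R)$ | $\{x\}\times\{0,\dots,\ell-1\}$ | $\ell$ | $n$ | $\theta_j\ell$ | $n^{-d-3}$ | $e^{1/n}$ |
| connected set | connected $n$-sets meeting $\mathbb B(z,R)$ | $x\times\{0\}$ | $n$ | $0$ | $n/2$ | $16(d+1)$ | $e^{8(d+1)}$ |

Treat one kind at a time, and put
$$W_x=\frac{e^{\beta(S_x-S^*)}}{1+\sum_{y\in X}e^{\beta(S_y-S^*)}} .$$
Then $\sum_xW_x\le1$, and removing one resident changes each $W_x$ by a factor of at most $\gamma$. The weights depend only on the occupied set and on the next $\ell+n$ crossings of each resident.

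**Step 2: moving one AGV.** Let $G(\eta;r,k)$ be the value of $G$ at $\eta$ with a visitor of route $r$ at $c_r(k)$. If that crossing does not exist, let it be $G(\eta)$. Put
$$J^x_{c,k,i}=\sum_{\eta}\ \sum_{\substack{r\ni c\\ (r,k)\text{ has depth }i}}\pi(\eta)\lambda_r\,W_x(\eta)\,G(\eta;r,k)^2,\qquad J^x_{c,k}=\sum_iJ^x_{c,k,i}.$$
Terms with $i>2n$ vanish because $\eta$ is then crowded.

Define $\tilde J^x_{c,k,i}$ in the same way, but replace $G(\eta;r,k)^2$ by the mean of $G^2$ over the two configurations that add the AGV as a resident of $c_r(k+i)$. If that crossing does not exist, use $G(\eta)^2$. By (2) and the definition of $N_{c,k,i}$,
$$\gamma^{-1}\tilde J^x_{c,k,i}\ \le\ \langle G^2,W_xN_{c,k,i}\rangle\ \le\ \gamma\,\tilde J^x_{c,k,i}. \tag{7}$$

We compare these sums by advancing the visitor from index $k+1$ to index $k$, for $k<2\ell'$. There are four cases for $c_r(k+1)$.

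- If it does not exist, use the arrival edge, or no edge if $c_r(k)$ does not exist either.
- If it is empty, the visitor becomes resident, changes side and leaves.
- If its resident forms a free pair with the visitor, use a path inside their block to the output in which the resident is unchanged.
- Otherwise use option 1, which interchanges the two routes.

In the last case the two routes agree for $a$ segments backward and $b$ segments forward, or up to their common entry or exit. So the new visitor heads for $c$ along the same crossings, and neither the weights $W_x$ nor the depths in use change.

In every case the step is a bijection on the pairs $(\eta,r)$ that preserves $\pi(\eta)\lambda_r$. It follows a path of at most $C$ edges, each of flux at least $\pi(\eta)\lambda_r/3$. A given edge is used by at most $C$ pairs $(\eta,r)$. Placing a visitor as the resident of an empty crossing takes at most two more such edges.

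Write $\sum'$ for the sum over $x\in X$ and $(c,k)\in\Gamma_x$. Each $x$ involves at most $n^C$ steps, and $\sum_xW_x\le1$. The triangle inequality in the weighted $\ell^2$ norm therefore gives, with $E^2=n^C\mathcal E(G)$,
$$\begin{aligned}
\Bigl({\sum}'\sum_{i\le h}\tilde J^x_{c,k,i}\Bigr)^{1/2}
&\le\Bigl({\sum}'J^x_{c,k}\Bigr)^{1/2}+E
\le\Bigl({\sum}'\frac1{\ell'}\sum_{k'<\ell'}J^x_{c,k'}\Bigr)^{1/2}+2E\\
&\le\Bigl({\sum}'\frac1{\ell'}\sum_{k'<\ell'}\ \sum_{i\le2n}\tilde J^x_{c,k',i}\Bigr)^{1/2}+3E .
\end{aligned}$$

Apply (7) at both ends. The right end then contains $N_c^{j+1}/\ell'$, which is at most $\theta_{j+1}$ outside $A'$ and at most $n^C$ everywhere. Square, using $(u+v)^2\le(1+\frac1n)u^2+(1+n)v^2$. With $\mu=(1+\frac1n)\gamma^2\theta_{j+1}p$, we obtain
$$\Bigl\langle G^2,\ \sum_xW_x(S_x-\mu)\Bigr\rangle\le n^C\bigl(\mathcal E(G)+\|1_{A'}G\|^2\bigr). \tag{8}$$

**Step 3: the gap.** Put $g=(S^*-\mu)/2$ and $\varepsilon=|X|e^{-\beta g}$.

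For loads, $\theta_j-\theta_{j+1}=\theta/(j(j+1))$ gives $g\ge\theta\ell/(4j^2)$. Hence $\beta g\ge3n$, while $|X|\le e^n$.

For connected sets, the choice of $\theta$ gives $\mu\le n/4$. Hence $g\ge n/8$ and $\beta g\ge2(d+1)n$, while $|X|\le(2R)^d4^{dn}\le e^{2dn}$.

In both cases $g\ge4$ and $\varepsilon\le e^{-2n}$. The indices with $S_x<S^*-g$ have total weight at most $\varepsilon$. All others have $S_x-\mu\ge g$, and their total weight is at least $1/(2+\varepsilon)$ when some $S_x\ge S^*$. Therefore
$$\sum_xW_x(S_x-\mu)\ge1\{\max_xS_x\ge S^*\}-\mu\varepsilon .$$
Insert this in (8), use $\mu\varepsilon\le e^{-n}/2$, and add the two kinds. ∎

**Lemma 5 (Defects force loss).** Every solution $F$ of the virtual process on $[0,3U]$ with $\|F_0\|\le1$ satisfies
$$\int_{U/2}^{5U/2}\|1_AF_t\|^2\,dt\le e^{Cj^2}\Bigl(\delta(F)+e^{-n}+\sup_t\|1_{A'}F_t\|^2\Bigr).$$

*Proof.* The smallest $\mathfrak F$ has range $(1,1,3R)$. Apply Lemma 3, reverse by Lemma 2, apply Lemma 3 to the mirror process, reverse again, and continue. Norms never increase. The pair $(a,b)$ runs through $(1,1),(1,2),(3,2),(3,5),\dots$.

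After at most $Cj$ rounds, both entries lie in $(2\ell',8\ell']$. Each round multiplies the errors by $n^C$, removes $U_0$ from one end of the interval, and removes at most $8\ell'$ from the radius.

We obtain a set $\mathfrak F$ of range $(a,b,2R)$ and a forward or backward solution $G$ on $[U/2,5U/2]$ with
$$\int\mathcal E(G_t)\,dt+\sup_t\|G_t-F_t\|^2\le e^{Cj^2}\bigl(\delta(F)+e^{-n}\bigr).$$
Apply Lemma 4 to each $G_t$ and integrate. ∎

### D. Chains and capacity

Let $\eta_u$ be the stationary virtual process, and consider a time interval $I$ of length $U$. A *fast sequence* consists of $L=n^{2d+8}$ events at increasing times in $I$, the first starting in $\mathbb B(z,R)$ and each starting within distance $3n$ of the preceding one. Events start at each crossing at rate at most $2$. So a fast sequence exists with probability at most
$$(2R)^d\,\frac{\bigl(2(6n)^dU\bigr)^L}{L!}\le e^{-4n}.$$

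Call $(I,z)$ *bad* if it has a fast sequence or if the process visits $A$ during $I$. Call it *excused* if the process visits $A'$ during $I$ or during one of the two adjacent intervals of the same length.

**Lemma 6 (One interval).** Let $I=[U,2U]$. There is $K_j\le e^{Cj^2}$ such that, for all $\phi,\psi\ge0$ of norm one,
$$\mathbb E\Bigl[\phi(\eta_0)\,e^{1_{\rm bad}/K_j-1_{\rm excused}}\,\psi(\eta_{3U})\Bigr]\le1+e^{-n}. \tag{9}$$
Moreover, $\mathbb P(\text{bad})\le K_j\bigl(\mathbb P(\text{excused})+e^{-n}\bigr)$.

*Proof.* Put $Y=\phi(\eta_0)$, $Z=\psi(\eta_{3U})$, $\delta_0=\mathbb E(Y-Z)^2$ and $\omega=\mathbb E[YZ;\text{excused}]$. We use the pointwise bounds
$$Z^2\le2YZ+(Y-Z)^2,\qquad YZ\le2Z^2+(Y-Z)^2 .$$

Let $F_t=P_t\psi$ for the killed virtual process, with $\psi$ set to zero on crowded configurations. A killed run is excused, so $\langle\phi,F_{3U}\rangle\ge1-\delta_0/2-\omega$. Hence
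$$\delta(F)\le\delta:=1-\|F_{3U}\|^2\le\delta_0+2\omega .$$

Since $\mathbb E[Z\mid\eta_u]\ge F_{3U-u}(\eta_u)\ge0$, we have $\mathbb E(Z-F_{3U-u}(\eta_u))^2\le\delta$. It follows that $\|1_{A'}F_t\|^2\le C(\delta_0+\omega)$ for every $t$. Lemma 5 now gives
$$\int_{U/2}^{5U/2}\|1_AF_t\|^2\,dt\le e^{Cj^2}(\delta_0+\omega+e^{-n}). \tag{10}$$

Let $Z_u$ equal $F_{3U-u}(\eta_u)$ if the process has not been killed by time $u$, and zero otherwise. This is a martingale. For stopping times $\sigma\le\sigma'\le3U$, both $\mathbb E(Z-Z_\sigma)^2$ and $\mathbb E(Z_{\sigma'}-Z_\sigma)^2$ are at most $\delta$.

Let $H$ be the event that $A$ is visited during $I$. On $H$, let $\sigma$ be the first such time, and choose a crossing of $\mathbb B(z,R)$ belonging to a defect at that time. For $h=n^{-C}$, with conditional probability at least $1/2$ no event starts within distance $\ell+4n$ of this crossing during $(\sigma,\sigma+h]$. In that case, by (V), the defect persists until $\sigma+h$ unless the process is killed. Averaging over these times gives
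$$\mathbb E[Z^2;H]\le C\delta+\frac Ch\int_U^{2U+h}\|1_AF_{3U-u}\|^2\,du .$$

Fast sequences are independent of $\eta_0$, so by Cauchy–Schwarz they contribute at most $e^{-2n}$ to $\mathbb E[YZ]$. Together with (10), this gives, for a suitable $K_j\ge8$,
$$\mathbb E[YZ;\text{bad}]\le\frac{K_j}{8}\,(\delta_0+\omega+e^{-n}).$$
Taking $\phi=\psi=1$ proves the second claim.

Finally, the exponential in (9) is at most $1+\frac2{K_j}1_{\rm bad}-\frac121_{\rm excused}$. So the left side of (9) is at most
$$1-\frac{\delta_0}2+\frac{\delta_0+\omega+e^{-n}}4-\frac\omega2\le1+e^{-n}.\qquad∎$$

*Proof of Theorem 2.* **Step 1: bad intervals are rare.** Let $p_j$ be the largest probability, over centers, of being bad at level $j$. By stationarity, the probability of being excused is at most $p_{j+1}$.

It is zero for all large $j$, because the floor is finite. Indeed, if there are $V$ crossings, then eventually $n>V$ and $N_c^j\le\ell\theta+V(n+1)<\theta_j\ell$. Iterating Lemma 6 gives
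$$p_j\le\sum_{i\ge j}e^{Ci^3}e^{-n_i}\le e^{-n_j/2}. \tag{11}$$

**Step 2: other intervals hold few moves.** Suppose that $(I,z)$ is not bad, and that a chain makes its first move in $I$ within distance $R/2$ of $z$. We claim that the chain has fewer than $c_j=n^2L$ moves in $I$.

Otherwise its first $c_j$ moves in $I$ lie in $\mathbb B(z,3R/4)$. The event of each of these moves visits fewer than $n$ occupied crossings. It therefore has at most $n^2$ moves and starts within distance $n$ of them. These events contain a fast sequence, a contradiction.

**Step 3: covering a chain.** Put $\nu=Mx$, and suppose that a chain of exactly $\nu$ moves is released in $[-x,0]$ and ends at $v$. Let $J$ be the least level with $R_J\ge2\nu$. For large $M$ we have $J>j_0$.

At each level $j_0\le j\le J$, consider the intervals $[iU_j,(i+1)U_j]$ that meet $[-x-3U_j,\,3U_j]$. There are at most $x+8\le\nu$ of them. Starting from its end, cut the chain into pieces of $\lfloor R_j/2\rfloor$ moves. Give each interval a center: the last crossing of the piece that contains the first move at or after the start of the interval, or $v$ if there is no such move. Step 2 applies to these centers.

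At level $J$ every center is $v$. By (11), no interval of this level is bad, except with probability $\nu e^{-(\ln\nu)^2/2}$.

At a level $j<J$ there are $q$ pieces, with $2\nu/R_j\le q\le5\nu/R_j$. The number of possible sequences of centers is at most
$$R_j^{dq}\binom{\nu+q}{q}\le e^{\nu/\sqrt{R_j}} .$$

Fix one such sequence and take every third interval, so that the tripled intervals do not overlap. Inequality (9) bounds the norm of an operator with a nonnegative kernel. By the Markov property,
$$\mathbb E\exp\sum\bigl(1_{\rm bad}/K_j-1_{\rm excused}\bigr)\le(1+e^{-n_j})^\nu\le e^{\nu/\sqrt{R_j}} .$$
Apply Markov's inequality at the threshold $3\nu/\sqrt{R_j}$, and take a union bound over the sequences and the three residue classes. Except with probability $3e^{-\nu/\sqrt{R_j}}\le3e^{-\sqrt{\nu/2}}$, every sequence of centers satisfies
$$\#\text{bad}_j\le K_j\bigl(\#\text{excused}_j+9\nu/\sqrt{R_j}\bigr). \tag{12}$$
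For large $M$, the exceptional probabilities of all levels sum to at most $\nu^{-3}\le x^{-3}$. We show that outside these exceptions the chain cannot exist.

**Step 4: counting.** Take an interval of level $j$, and suppose that the level-$(j+1)$ interval containing it and its two neighbors are not bad. By Step 2, the chain has fewer than $3c_{j+1}$ moves in these three intervals. Their centers therefore lie within $R_{j+1}/2+R_j/2+3c_{j+1}+1\le R_{j+1}-4R_j$ of the center of the small interval. So the small interval is not excused.

Thus $\#\text{excused}_j\le C\,\#\text{bad}_{j+1}$. Iterating (12) from $\#\text{bad}_J=0$ gives
$$\#\text{bad}_j\le\nu\sum_{i\ge j}e^{Ci^3}R_i^{-1/2}\le\nu R_j^{-1/3}.$$

Assign each move to the lowest level at which its interval is not bad. Above level $j_0$, that interval contains a bad interval of the level below. By Step 2,
$$\nu\le c_{j_0}(x+8)+\sum_{j\ge j_0}c_{j+1}\,\nu R_j^{-1/3}\le9c_{j_0}x+\nu/2$$
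for large $j_0$. This is impossible when $M>18c_{j_0}$. Both $j_0$ and $M$ depend only on $d$. ∎

*Proof of Theorem 3.* Put $\kappa_d=\theta/(6M)$, so that $\tau\Lambda_c\le\theta$. Fix a crossing $v$ and a time $t$. Let $X_1$ be the largest integer $x\ge1$ for which a chain of at least $Mx$ moves is released in $[t-x\tau,t]$ and ends at $v$. Put $X_1=0$ if there is none.

The virtual process is finite and irreducible. So its law is always at most $\pi/\pi(\emptyset)$, and it is at most $2\pi$ after some time $t_*$. By Theorem 2,
$$\mathbb EX_1\le2\sum_{x\ge1}x^{-2}+\pi(\emptyset)^{-1}\sum_{x>(t-t_*)/\tau}x^{-2},$$
and hence $\limsup_t\mathbb EX_1\le4$. Any chain that ends at $v$ and is released in $[t-x\tau,t]$, for a real $x\ge0$, has
$$\nu\le M(x+X_1+1) \tag{13}$$
moves.

A *precedence path* is a sequence of moves, each a predecessor of the next. By Lemma 1 it is a chain. The completion time of a move is the maximum, over the precedence paths ending at it, of the first release time plus the sum of the durations.

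Consider the last move released at $v$ by time $t$. At most $3^\nu$ precedence paths with $\nu$ moves end at it. By (1), each has total duration above $(3\nu+y)t_0$ with probability at most $e^{-2\nu-y}$. Since $\sum_{\nu\ge1}(3/e^2)^\nu<1$, there is $X_2\ge0$ with $\mathbb EX_2\le1$ such that all these paths have duration at most $(3\nu+X_2)t_0$.

With (13) and $\tau=6Mt_0$, the lag is therefore at most $\bigl(3M(X_1+1)+X_2\bigr)t_0$.

Suppose that $q\ge1$ moves at $v$ are released but incomplete at time $t$. The first of them ends a precedence path that begins at some time $t-x\tau$ and has duration above $x\tau$. Append the other $q-1$ moves. The resulting path has $\nu\ge q$ moves and satisfies $6Mx<3\nu+X_2$. With (13), this gives
$$q\le2M(X_1+1)+X_2/3 .$$
An AGV that waits at an entry of $v$ either has such a move or is the virtual resident of $v$. Both bounds of the theorem follow. The internal segments hold boundedly many AGVs, so the exit rate of every route equals its arrival rate. ∎

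*Proof of Corollary 1.* Erase the loops from the walks used by the given rule, and take a limit point of the time-averaged flows on the resulting routes. These route flows realize the given flows between entries and exits, and they satisfy $\Lambda_c\le1/\Delta$. Multiply them by $\kappa_d\Delta/t_0$, assign routes to arriving AGVs independently in these proportions, and apply Theorem 3. ∎
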